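# Dynamic treatment regimes: how much of the bias of Q-learning can be removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning estimates a dynamic treatment regime by alternating regressions with maximizations. With $p$ features per stage and $n$ subjects, the maximizations can bias a first stage coefficient by order $\sqrt{p/n}$. We ask how much of this error is unavoidable, and whether the answer changes when maximizations are nested. For sub-Gaussian features, any fixed number $T\ge2$ of stages, and $n\ge p^{3/2}$, we show that the minimax error is $p^{1/4}/\sqrt n$ up to a power of $\log p$. We assume no margin condition, no correct working model, and no knowledge of the feature distribution. When $T$ grows, the exponent remains $1/4$ if and only if $T=o(\log p)$. The shortest uniformly valid confidence intervals obey the same rates, whereas thresholding and the adaptive confidence interval remain at $\sqrt{p/n}$. Our estimator is not computationally efficient.

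## 1 Introduction

A dynamic treatment regime chooses each of a patient's successive treatments from the history available at that time. Q-learning estimates a regime by working backward. It fits a regression at the last stage, maximizes the fit over treatments, and passes the maximum to the preceding stage as part of the response. Because the maximum has kinks, the coefficients at earlier stages are nonregular (Robins, 2004; Hirano and Porter, 2012).

Laber et al. (2014) computed the resulting asymptotic bias in two stage trials. They showed that thresholding lowers it at exact ties but can raise it without bound nearby, and they proposed an adaptive confidence interval (ACI) that accommodates it. Their bias formula averages the standard error of an individual patient's estimated treatment effect. With $p$ tailoring variables and $n$ subjects, that standard error has order $\sqrt{p/n}$. Thus one first stage coefficient inherits the error of the entire second stage vector. In a longer trial this error passes through a further maximum at every stage.

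Our purpose is to determine how much of this error belongs to the estimand and how much to the method. We show that a factor of nearly $p^{1/4}$ can be removed, that no more can be, and that this holds for every fixed number of stages. The main difficulty begins at three stages. There, the vector entering the outermost maximum is itself nonregular, so even its bias cannot be removed exactly.

In Section 2 we review earlier work and define the estimand. In Section 3 we show that shrinkage cannot improve the order of the bias, and we give lower and upper bounds for the minimax error. Section 4 concerns confidence intervals, and Section 5 discusses open problems. Proofs are in the Appendix.

## 2 Review of methods for nonsmooth functionals

Proposals for Q-learning include thresholding (Chakraborty et al., 2010; Moodie and Richardson, 2010), the ACI, and the $m$-out-of-$n$ bootstrap (Chakraborty et al., 2013). Their theory treats the dimension as fixed. Luedtke and van der Laan (2016) and Whitehouse et al. (2025) obtain root-$n$ inference for optimal values while allowing exact ties. Their guarantees rely on conditions that limit the effect of near ties, which we leave unrestricted.

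For a general Lipschitz function of a $p$-dimensional normal mean, the rate $\sqrt{p/n}$ cannot be improved; see Koltchinskii and Zhilova (2021). For particular functions, one can estimate a smooth approximation without bias. This idea is developed by Lepski et al. (1999) and Cai and Low (2011), and with frequency truncation by Zhou and Li (2019). For the $\ell_1$ norm it gains only a logarithmic factor.

The closest results concern the optimal value of a single decision. Kong et al. (2020) attain accuracy $\eta$ from about $\sqrt p/\eta^2$ observations when the features are Gaussian with known covariance. Lee et al. (2023) allow sub-Gaussian features with known moments, using $\sqrt p\,e^{O(1/\eta)}$ observations. Both estimate polynomials in a regular regression coefficient. We know of no earlier bound that improves on $\sqrt{p/n}$ by a power of $p$ for nested maximizations without sparsity or margin conditions.

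Our construction borrows three devices from simulation: the Poisson estimator (see Beskos et al., 2006), randomized multilevel estimation (Rhee and Glynn, 2015), and the recursive use of levels in multilevel Picard methods (E et al., 2019). The new ingredient is Lemma 3.4. It identifies a measure of precision that passes through a smoothed Q-learning step with a loss independent of dimension.

### 2.1 Q-learning

We observe $n\ge2$ independent trajectories from a law $P$. Each has $T\ge2$ stages, with at most $K$ treatments available at each stage. At stage $t$, let $A_t$ be the treatment received and $Y_t$ the outcome. Let $B_t(a)\in\mathbb R^{p_t}$ be the feature vector formed from the history and a candidate treatment $a$. Write

$$B_t=B_t(A_t),\qquad \Sigma_t=PB_tB_t^\top,\qquad m_t(b)=\max_aB_t(a)^\top b,\qquad m_{T+1}=0 .$$

The population Q-learning coefficients are

$$\beta_t^*=\Sigma_t^{-1}PB_t\{Y_t+m_{t+1}(\beta_{t+1}^*)\},\qquad t=T,\dots,1. \tag{1}$$

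Q-learning replaces $P$ by the empirical measure. Our target is $\theta=c^\top\beta_1^*$ for a given unit vector $c$. If the working models are correct, such contrasts describe first stage treatment effects under optimal subsequent treatment. We do not assume that the models are correct.

Let $p\ge2$ bound every $p_t$. Fix known constants $K\ge2$ and $M\ge3$. We assume:

- **(A1)** For all $t,a$ and unit vectors $u$, $\;P\exp[\{u^\top B_t(a)\}^2/M^2]\le2$. Also $PY_t^4\le M^4$.
- **(A2)** The eigenvalues of each $\Sigma_t$ are at least $M^{-2}$.

Dependence between stages is unrestricted. We call the collection $W$ of all features and treatments the *design*. The letter $C$ denotes a constant depending only on $K$ and $M$, which may change between occurrences, and $c_0>0$ denotes an absolute constant. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

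## 3 Asymptotic bias and minimax error

In this section we (i) show that shrinkage leaves a bias of order $\sqrt{p/n}$; (ii) give a lower bound for all estimators; and (iii) construct an estimator that nearly attains it.

We use the following toy example. Treatments are uniformly randomized on $\{1,2\}$. For $t<T$, let $B_t(a)=a$ and $Y_t\sim N(0,1)$. At the last stage let

$$B_T(a)=(-1)^aH,\qquad Y_T=B_T^\top\beta+(1-\|\beta\|^2)^{1/2}Z,$$

where $H\sim N(0,I_p)$, $Z\sim N(0,1)$ and $\|\beta\|^2\le1/2$. The treatments, the earlier outcomes, $H$ and $Z$ are independent. This law, denoted $P_\beta$, satisfies (A1)–(A2). Equation (1) gives

$$\theta=\beta_1^*=(6/5)^{T-1}\|\beta\|/\sqrt{2\pi}. \tag{2}$$

The gain of $6/5$ per stage is that of the classical example of Tsitsiklis and Van Roy (1996). Taking $B_t(a)=1$ for $t<T$ would remove this gain and make all the working models correct.

First let $T=2$, and let $\hat\sigma(H)$ be the sandwich standard error of $H^\top\hat\beta_2$. A shrinkage estimator $\hat\theta^g$ replaces the fitted maximum $|H^\top\hat\beta_2|$ by

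$$\hat\sigma(H)\,g\{H^\top\hat\beta_2/\hat\sigma(H)\},\qquad 0\le g(u)\le|u|,$$

where $g$ has finitely many discontinuities. This includes Q-learning, and hard and soft thresholding at any threshold. Let $\mathrm{Bias}(g,s)$ be the mean of the limiting distribution of $\sqrt n(\hat\theta^g-\theta)$ under $P_{s/\sqrt n}$.

**Theorem 3.1.** *For every such $g$, $\;\sup_s|\mathrm{Bias}(g,s)|\ge c_0\sqrt p$.*

Thus no choice of threshold changes the order of the worst-case bias. The lower bound for arbitrary estimators is much smaller.

**Theorem 3.2.** *Let $T\ge2$ and $n\ge\sqrt p$. In the family $\{P_\beta\}$:*

1. *Every estimator has maximum root mean squared error at least $c_0(6/5)^Tp^{1/4}/\sqrt n$.*
2. *Every interval with coverage at least $3/4$ throughout the family has expected length at least $c_0(6/5)^Tp^{1/4}/\sqrt n$ under $P_0$.*

### 3.1 A multilevel estimator

The construction has three steps. It uses known numbers of the form

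$$R=C^T,\qquad r=C^T\sqrt{p/n},\qquad \epsilon=C^T\sqrt{p\log n/n},$$

supplied by Lemma A.2. The first bounds $\|\beta_t^*\|$, and the second bounds the error of Q-learning. If $p\log n/n>C_*^{-T}$, for a sufficiently large constant $C_*=C_*(K,M)$, we simply return zero.

**Step 1: a pilot fit and a surrogate design.** Let $\mathbb P$ be the empirical measure of the first $\lfloor n/2\rfloor$ trajectories, and let $\tilde\beta_t$ be the corresponding Q-learning estimates. The measure $\mathbb P$ need not satisfy (A1), so we replace it by a nearby design law that does.

Let $d(P,P')$ be the largest, over $t$, of

$$\|(P-P')B_tB_t^\top\|\quad\text{and}\quad r^{-1}\sup\|(P-P')B_t\{m_{t+1}(b)-m_{t+1}(b')\}\|.$$

The supremum is over $\|b\|,\|b'\|\le R+1$ with $\|b-b'\|\le r$. This is a uniform distance between continuous functions on a compact set. Hence the design laws satisfying the feature conditions in (A1)–(A2) contain a $d$-dense sequence. Let $\widetilde P$ be its first member within $2\epsilon$ of $\mathbb P$. Return zero if there is none, or if the pilot fit is undefined.

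Put $\widetilde\Sigma_t=\widetilde PB_tB_t^\top$ and $U_t=\widetilde\Sigma_t^{-1}B_t$, and define

$$\mu_t=\widetilde\Sigma_t^{-1}PB_t\{Y_t+m_{t+1}(\tilde\beta_{t+1})-B_t^\top\tilde\beta_t\}. \tag{3}$$

The correction $\beta_t^*-\tilde\beta_t$ is approximated by the solution of

$$\bar\delta_t=\mu_t+\widetilde PU_t\bar\psi_t,\qquad \bar\psi_t=m_{t+1}(\tilde\beta_{t+1}+\bar\delta_{t+1})-m_{t+1}(\tilde\beta_{t+1}). \tag{4}$$

Given the first half of the sample, only the means $\mu_t$ in (4) are unknown.

**Step 2: a sequence of smoothed recursions.** By repeating feature vectors, we may suppose that each stage has exactly $K$ treatments. Let $\zeta_1,\dots,\zeta_K$ be independent with density proportional to $\{\sin(x/4)/x\}^4$. Define a smoothed maximum by

$$f_\ell(y)=\mathbb E\max_a(y_a+\ell\zeta_a).$$

Use the bandwidths $\ell_{t,j}=D^{T-t}2^{-j}r$, where $D=D(K,M)\ge1$ is specified in the Appendix. Write $y_t(b)=(B_t(a)^\top b)_{a\le K}$. Set $\psi_t^0=\psi_T^j=0$ and

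$$\psi_t^j=f_{\ell_{t,j}}\{y_{t+1}(\tilde\beta_{t+1}+\delta_{t+1}^j)\}-m_{t+1}(\tilde\beta_{t+1})\quad(t<T,\ j\ge1),\qquad \delta_t^j=\mu_t+\widetilde PU_t\psi_t^j. \tag{5}$$

We will estimate $\delta_1^J$ for a suitable level $J$.

**Step 3: unbiased estimation of the smoothed recursions.** A *scheme* for a vector $b$ uses auxiliary randomization to request a finite number of fresh trajectories, and returns $\hat b$ with $\mathbb E\hat b=b$. It has *budget* $(v,N)$, for known positive numbers $v$ and $N$, if

$$\|\mathbb E\hat b\hat b^\top\|_F\le v,\qquad \mathbb E(\text{number of trajectories requested})\le N.$$

We call $\sqrt{vN}$ its *price*. The choice of norm is essential. A second moment matrix comparable to $I_p$ has trace of order $p$, but Frobenius norm of order $\sqrt p$. Thus a regular $p$-dimensional mean has price of order $p^{1/4}$.

The next two lemmas carry this price through the recursion. The schemes they construct use the stated constants and budgets, but no other information about $P$.

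**Lemma 3.3.** *Schemes for $b_1$ and $b_2$ with prices $\tau_1$ and $\tau_2$ yield a scheme for $b_1+b_2$ with price $\tau_1+\tau_2$. The same holds for the stacked vector $(b_1,b_2)$.*

**Lemma 3.4.** *Let $W$ have a known law $\widetilde P$, and let $U,X_1,\dots,X_k$ be known vector functions of $W$. Suppose that $\|\widetilde PUU^\top\|\le\kappa^2$ and that each $X_a$ satisfies the sub-Gaussian bound in (A1). Let $G(W,y)$ be a known function, smooth in $y\in\mathbb R^k$, with $G(W,0)$ bounded. Suppose that all its $y$-derivatives of each order $i\ge1$ are bounded by $\ell^{1-i}$. Put*

$$\psi(W)=G(W,X_1^\top b,\dots,X_k^\top b),$$

*and suppose that $\|\psi\|_{L^2(\widetilde P)}\le L\ell$. Then a scheme for $b$ with price $\tau$ yields a scheme for $\widetilde PU\psi$ with price $2kM\kappa(L^2+2)^{1/2}\tau$.*

The multiplier depends on neither the dimension nor the bandwidth. The new scheme is explicit. If the given scheme has budget $(v,N)$, draw $\nu\sim\mathrm{Poisson}(\lambda)$ with $\lambda=4k^2M^2v/\ell^2$, and obtain independent outputs $\hat b_1,\dots,\hat b_\nu$. Return $\widetilde PU\hat\psi$, where

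$$\hat\psi(W)=\Big[\prod_{i=1}^{\nu}\Big(1+\lambda^{-1}\sum_{a=1}^k(X_a^\top\hat b_i)\frac{\partial}{\partial y_a}\Big)G(W,y)\Big]_{y=0}. \tag{6}$$

One fresh trajectory gives a scheme for $\mu_t$, by (3). The increment $\delta_t^j-\delta_t^{j-1}$ has the form required by Lemma 3.4, with $b=(\delta_{t+1}^j,\delta_{t+1}^{j-1})$. Lemma 3.3 adds the increments. Working backward in $t$ produces a scheme for $\delta_1^J$, say with budget $(v,N)$.

Run this last scheme a Poisson number of times, with mean $\Lambda=n/(40N)$, on the second half of the sample. The preliminary estimator is

$$\check\theta=c^\top\tilde\beta_1+\Lambda^{-1}c^\top(\text{sum of the outputs}). \tag{7}$$

Return zero if the trajectories run out. The final estimator $\hat\theta$ combines copies of (7) by a median construction given in the Appendix.

### 3.2 Theoretical results

**Theorem 3.5.** *Assume (A1)–(A2).*

1. *With $J=\lceil\log_2p\rceil$, the estimator $\hat\theta$ satisfies*

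$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le C^T\left\{\binom{T-1+J}{J}\frac{p^{1/4}}{\sqrt n}+\frac{p\log n}{n}\right\}.$$

2. *If the design law is known, there is an estimator satisfying this bound without its second term, with $J=\lceil\log_2n\rceil$.*

For fixed $T$, the binomial coefficient is $O(J^{T-1})$. Part 2 therefore gives accuracy $\eta$ from $\sqrt p/\eta^2$ trajectories, up to logarithms. This can be far fewer than are needed to fit even one of the regressions. Theorem 3.2 applies here too, because the design law of $P_\beta$ does not depend on $\beta$.

Let $\mathcal R(n,p,T)$ be the minimax root mean squared error under (A1)–(A2), with unknown design law, for the least favorable dimensions $p_t\le p$ and contrast $c$.

**Corollary 3.6.** *Let $n\ge p^{3/2}$ and $J=\lceil\log_2p\rceil$. Then*

$$c_0(6/5)^Tp^{1/4}\le\sqrt n\,\mathcal R(n,p,T)\le C^T\binom{T-1+J}{J}p^{1/4}.$$

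*In particular, as $p\to\infty$, $\;\sqrt n\,\mathcal R=p^{1/4+o(1)}$ if and only if $T=o(\log p)$.*

**Remark.** Some restriction like (A1) is needed. Standardized indicators of $p$ equally likely strata are not uniformly sub-Gaussian. For such features the two stage problem involves an $\ell_1$ norm of stratum effects. In the corresponding normal means problem only a logarithmic gain is possible (Cai and Low, 2011).

## 4 Confidence intervals

Consider the toy example with $T=2$ and $\beta=0$. The ACI bootstraps upper and lower bounds obtained by optimizing over a local parameter $\gamma$. Here the nonsmooth term is a multiple of $\|\mathbb V+\gamma\|-\|\gamma\|$, where $\mathbb V\sim N(0,I_p)$. The limits of the two bounds are therefore

$$\mathbb S\pm\tfrac35\sqrt{2/\pi}\,\|\mathbb V\|,$$

where $\mathbb S\sim N(0,2/5)$. So $\sqrt n$ times the length of the ACI has a limit of order $\sqrt p$. Uniform validity does not require this length.

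**Corollary 4.1.** *Let $0<\alpha\le1/4$, and let $\rho$ be the bound in part 1 of Theorem 3.5.*

1. *The interval $\hat\theta\pm\rho/\sqrt\alpha$ has coverage at least $1-\alpha$, for every $n$ and every law satisfying (A1)–(A2).*
2. *If $\alpha$ is fixed, $p\to\infty$, $n\ge p^{3/2}$ and $T=o(\log p)$, its length is $p^{1/4+o(1)}/\sqrt n$. No interval with this coverage has worst-case expected length $o(p^{1/4}/\sqrt n)$.*

This is a worst-case comparison. Unlike the ACI, the new interval uses the constant $M$ and does not shorten at regular laws.

## 5 Summary and open problems

With sub-Gaussian features, nonregularity multiplies the best attainable error by about $p^{1/4}$, although it multiplies the error of Q-learning by $\sqrt p$. Nesting a fixed number of maximizations does not change the exponent.

Our bounds leave a power of $\log p$ undetermined. We also have not determined the minimax rate for an unknown design when $n<p^{3/2}$. The exponential dependence on $T$ in the lower bound comes from misspecified working models. It would be useful to know whether correct models permit polynomial dependence, particularly for infinite horizon problems.

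Finally, the construction searches over design laws and integrates high degree polynomials against the chosen law. It shows what the data permit, and we do not propose it for routine use. Finding design families for which these operations are tractable is an open problem.

## A Appendix: Proofs

### A.1 Proofs of the lower bounds

**Proof of Theorem 3.1.** Under $P_{s/\sqrt n}$, least squares theory gives $\sqrt n\hat\beta_2\leadsto s+\mathbb V$ with $\mathbb V\sim N(0,I_p)$. Also $n\hat\sigma^2(H)=H^\top\hat\Omega H$, where $\hat\Omega\to I_p$ in probability.

The law of $(B_1,H)$ does not depend on $n$. The function

$$(z,\Omega)\mapsto B_1(H^\top\Omega H)^{1/2}g\{H^\top z/(H^\top\Omega H)^{1/2}\}$$

is bounded by $2\|H\|\|z\|$. It is almost surely continuous at each point with $z\ne0$ and $\Omega$ positive definite. The uniform law of large numbers on compact sets therefore gives

$$\sqrt n(\hat\theta^g-\theta)\leadsto\mathbb S+\tfrac35\Big[\mathbb E_H\|H\|\,g\{H^\top(s+\mathbb V)/\|H\|\}-\sqrt{2/\pi}\,\|s\|\Big],$$

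where $\mathbb S$ is centered normal.

Put $\bar g(x)=\mathbb Eg(x+Z)$ and $\xi=H^\top s/\|H\|$. Since $\xi$ and $\|H\|$ are independent,

$$\mathrm{Bias}(g,s)=\tfrac35\big\{\mathbb E\|H\|\;\mathbb E\bar g(\xi)-\sqrt{2/\pi}\,\|s\|\big\},\qquad \sqrt{2p/\pi}\le\mathbb E\|H\|\le\sqrt p .$$

If $\bar g(0)>e^{-8}/10$, take $s=0$.

Otherwise, note that on $[-4,4]$ the density of $x+Z$ is at most $e^8$ times that of $Z$. Outside this interval $g(u)\le u^2/4$. Hence $\bar g(x)\le1/10+(1+x^2)/4$. For $\|s\|^2=p$ we have $\mathbb E\xi^2=1$, so $\mathrm{Bias}(g,s)\le-\sqrt p/10$. ∎

**Proof of Theorem 3.2.** We use the standard mixture argument for signal detection; compare Ingster et al. (2010). Let $\beta$ be uniform on $\{\pm\varrho/\sqrt p\}^p$, where $\varrho^2=\eta\sqrt p/n$ and $\eta\le1/2$.

Under $P_0$, the variables $B_T$ and $Y_T$ are independent and standard normal. With $h_i$ denoting the orthonormal Hermite polynomials, Mehler's formula gives

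$$\frac{dP_\beta}{dP_0}=\sum_{i\ge0}\varrho^ih_i(B_T^\top\beta/\varrho)h_i(Y_T),\qquad P_0\Big(\frac{dP_\beta}{dP_0}\frac{dP_{\beta'}}{dP_0}\Big)=\frac1{1-\beta^\top\beta'} .$$

Let $\beta'$ be an independent copy of $\beta$. The chi-squared divergence of the mixture of the laws $P_\beta^n$ from $P_0^n$ is

$$\mathbb E(1-\beta^\top\beta')^{-n}-1\le\mathbb Ee^{2n|\beta^\top\beta'|}-1=\mathbb Ee^{2\eta|\xi|}-1\le2\eta\,\mathbb E|\xi|e^{|\xi|},$$

where $\xi$ is a sum of $p$ independent signs divided by $\sqrt p$. The last expectation is bounded uniformly in $p$. For a small absolute $\eta$, the total variation distance is therefore at most $1/4$.

By (2), $\theta=0$ under $P_0$, and $\theta=\theta_1:=(6/5)^{T-1}\varrho/\sqrt{2\pi}$ throughout the mixture. Any estimator errs by at least $\theta_1/2$ with probability at least $3/8$ under one of these two hypotheses. This proves part 1. An interval as in part 2 contains both $0$ and $\theta_1$ with $P_0$-probability at least $1/4$, which proves part 2. ∎

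### A.2 Results for schemes

The first lemma is a standard Gaussian comparison; see Vershynin (2018, Section 6.2).

**Lemma A.1.** *Let $X,X'$ be independent vectors satisfying the sub-Gaussian bound in (A1), and let $S$ be positive semidefinite.*

1. *If $\|S\|_F\le1/(2M^2)$, then $\mathbb Ee^{|X^\top SX'|}\le4$.*
2. *If $\|S\|\le1/(4M^2)$, then $\mathbb Ee^{X^\top SX}<\infty$.*

*Proof.* Multiplying by independent signs, we may assume that both vectors are symmetric. For unit $u$, (A1) gives $\mathbb E(u^\top X)^{2i}\le i!M^{2i}$. Since $(2i)!\ge2^i(i!)^2$, it follows that for every $u$,

$$\mathbb Ee^{u^\top X}\le e^{M^2\|u\|^2/2}=\mathbb Ee^{Mu^\top Z},$$

where $Z$ is a standard normal vector. Applying this twice, with $Z'$ an independent copy of $Z$,

$$\mathbb Ee^{X^\top SX'}\le\mathbb Ee^{M^2Z^\top SZ'}=\det(I-M^4S^2)^{-1/2}\le(1-M^4\|S\|_F^2)^{-1/2}\le2 .$$

Symmetry gives part 1. For part 2,

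$$\mathbb Ee^{X^\top SX}=\mathbb Ee^{\sqrt2Z^\top S^{1/2}X}\le\mathbb Ee^{M^2Z^\top SZ}<\infty.\qquad∎$$

**Proof of Lemma 3.3.** Let the budgets be $(v_i,N_i)$. Choose $i\in\{1,2\}$ with probability $q_i$ proportional to $\sqrt{v_i/N_i}$, run scheme $i$, and divide its output by $q_i$. This is unbiased for $b_1+b_2$ and has budget $(\sum v_i/q_i,\sum q_iN_i)$. The product of these two numbers is $(\tau_1+\tau_2)^2$. For the stacked vector, apply the result to $(b_1,0)+(0,b_2)$. ∎

**Proof of Lemma 3.4.** Write $S=\mathbb E\hat b\hat b^\top$. We first compute moments of (6) at fixed design values $w,w'$, writing $X_a=X_a(w)$ and $X_a'=X_a(w')$.

Consider the Banach space of smooth functions $F$ with finite norm

$$\sup_{\alpha,y}\ \ell^{|\alpha|}e^{-\|y\|}|\partial^\alpha F(y)|.$$

On this space the partial derivatives are bounded commuting operators. By Taylor's theorem, $\exp(z^\top\nabla)$ is translation by $z$. The space contains $G(w,\cdot)$, and its analogue on $\mathbb R^{2k}$ contains $G(w,y)G(w',y')$.

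For independent, identically distributed, integrable operators $\mathcal A_i$, conditioning on $\nu$ gives

$$\mathbb E\prod_{i\le\nu}(1+\mathcal A_i)=\exp(\lambda\,\mathbb E\mathcal A_1). \tag{8}$$

Put $\mathcal D_i=\sum_a(X_a^\top\hat b_i)\partial_a$. Taking $\mathcal A_i=\mathcal D_i/\lambda$ in (8) shows that $\mathbb E\hat\psi(w)=\psi(w)$.

Define $\mathcal D_i'$ in the same way from $w'$, acting on $y'$, and take $1+\mathcal A_i=(1+\mathcal D_i/\lambda)(1+\mathcal D_i'/\lambda)$. Then

$$\lambda\,\mathbb E\mathcal A_1=\mathbb E\mathcal D_1+\mathbb E\mathcal D_1'+\lambda^{-1}\sum_{a,a'}(X_a^\top SX'_{a'})\,\partial_a\partial'_{a'} .$$

The exponential of the first two terms translates the arguments to $(X_a^\top b)_a$ and $(X_a'^\top b)_a$. Expand the exponential of the third term and apply the derivative bounds. The kernel $\Gamma(w,w')=\mathbb E\hat\psi(w)\hat\psi(w')$ then satisfies

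$$|\Gamma(w,w')|\le|\psi(w)\psi(w')|+\ell^2\exp\Big\{\frac1{\lambda\ell^2}\sum_{a,a'}|X_a^\top SX'_{a'}|\Big\}. \tag{9}$$

Recall that $\lambda\ell^2=4k^2M^2v$ and $\|S\|_F\le v$. When $w=w'$, the sum in (9) is at most $k\sum_aX_a^\top SX_a$. Jensen's inequality and part 2 of Lemma A.1 show that $\widetilde P\,\Gamma(W,W)<\infty$. Thus $\hat\psi$ is jointly square integrable, which justifies the exchanges of expectation below. In particular, $\hat\Phi=\widetilde PU\hat\psi$ is unbiased for $\widetilde PU\psi$.

For independent $W,W'$, Jensen's inequality and part 1 of Lemma A.1 give

$$\mathbb E\exp\Big\{\frac2{\lambda\ell^2}\sum_{a,a'}|X_a^\top SX'_{a'}|\Big\}\le\max_{a,a'}\mathbb E\exp\Big\{\frac{|X_a^\top SX'_{a'}|}{2M^2v}\Big\}\le4 .$$

Hence $\|\Gamma\|_{L^2(\widetilde P\otimes\widetilde P)}\le(L^2+2)\ell^2$. This norm is the Hilbert–Schmidt norm of the integral operator with kernel $\Gamma$.

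The map $\mathcal U:\phi\mapsto\widetilde PU\phi$ on $L^2(\widetilde P)$ has norm at most $\kappa$, and $\mathbb E\hat\Phi\hat\Phi^\top=\mathcal U\Gamma\mathcal U^*$. The new scheme therefore has budget

$$\big(\kappa^2(L^2+2)\ell^2,\ \lambda N\big).$$

Substituting the value of $\lambda$ gives the stated price. ∎

### A.3 Results for the pilot fit

Under any law satisfying the feature condition in (A1),

$$\|PB_t\phi\|\le C\|\phi\|_{L^2(P)},\qquad \big\|\max_a|B_t(a)^\top b|\big\|_{L^4(P)}\le C\|b\|. \tag{10}$$

The first inequality follows from Cauchy–Schwarz in each direction, and the second from sub-Gaussian moments. Both also hold for $\widetilde P$.

**Lemma A.2.** *The numbers $R,r,\epsilon$ in Section 3.1 can be chosen so that $\max_t\|\beta_t^*\|\le R$ and the following is true. If $\epsilon\le1/(2M^2)$, then with probability at least $0.9$,*

$$d(\mathbb P,P)\le\epsilon\quad\text{and}\quad\max_t\|\tilde\beta_t-\beta_t^*\|\le r .$$

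*Proof.* By (1), (10) and (A2), $\|\beta_t^*\|\le C(1+\|\beta_{t+1}^*\|)$. This gives $R$. We take the constant in $\epsilon$ to be at least one, so the hypothesis implies $p\log n\le n$.

Let $a_b$ be the smallest maximizer of $B_{t+1}(a)^\top b$. Then $B_{t+1}(a_b)$ is a subgradient of $m_{t+1}$ at $b$. Integrating along segments shows that $b\mapsto(\mathbb P-P)B_tm_{t+1}(b)$ has Lipschitz constant at most

$$\Delta_t=\sup_b\|(\mathbb P-P)B_tB_{t+1}(a_b)^\top\| .$$

On the sample, the values of $a_b$ are determined by the signs of at most $nK^2$ linear forms in $b$. They therefore form at most $(2nK^2+1)^p$ patterns. The spectral norm is at most twice the maximum of the bilinear form over two $1/4$-nets of unit spheres, each of size at most $9^p$.

For fixed net points $u,u'$, the envelope $F=|u^\top B_t|\max_a|u'^\top B_{t+1}(a)|$ is sub-exponential. Thus $P\cosh(xF)\le e^{Cx^2}$ for $0\le x\le1/C$. Let $\sigma_i$ be independent signs. Summing over patterns conditionally on the data, and then over net points, gives

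$$\mathbb E\exp\Big\{x\max_{u,u'}\sup_b\sum_{i\le n/2}\sigma_i(u^\top B_{t,i})(u'^\top B_{t+1,i}(a_b))\Big\}\le81^p(2nK^2+1)^pe^{Cnx^2}.$$

Take $x=C^{-1}\sqrt{p\log n/n}$. Jensen's inequality and symmetrization yield $\mathbb E\Delta_t\le C\sqrt{p\log n/n}$. The same argument, without patterns, bounds $\mathbb E\|(\mathbb P-P)B_tB_t^\top\|$. By Markov's inequality, all these quantities are at most $\epsilon$ with probability at least $0.95$. On this event $d(\mathbb P,P)\le\epsilon$.

Next let $e_t=Y_t+m_{t+1}(\beta_{t+1}^*)-B_t^\top\beta_t^*$. Then $PB_te_t=0$ and $Pe_t^4\le C^T$, so $\mathbb E\|\mathbb PB_te_t\|^2\le C^Tp/n$. Moreover,

$$\tilde\beta_t-\beta_t^*=(\mathbb PB_tB_t^\top)^{-1}\mathbb PB_t\{e_t+m_{t+1}(\tilde\beta_{t+1})-m_{t+1}(\beta_{t+1}^*)\}.$$

On the preceding event the inverse has norm at most $2M^2$, and

$$\|\tilde\beta_t-\beta_t^*\|\le C\|\mathbb PB_te_t\|+C\|\tilde\beta_{t+1}-\beta_{t+1}^*\|.$$

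Backward induction and a second application of Markov's inequality complete the proof. ∎

### A.4 Proofs of the upper bounds

**Proof of Theorem 3.5.** We first show that (7) has error at most the bound in part 1 with probability at least $3/4$.

If $p\log n/n>C_*^{-T}$, the estimate zero satisfies the bound, since $|\theta|\le R$. Otherwise, by the choice of $C_*$, we may assume that $r\le1$ and that $\epsilon$ is smaller than each constant of the form $C^{-T}$ required below. Condition on a first half sample in the event of Lemma A.2. Then $\widetilde P$ exists and $d(P,\widetilde P)\le3\epsilon$.

*Error from the surrogate design.* Put $\delta_t=\beta_t^*-\tilde\beta_t$. By (1) and (3),

$$\Sigma_t\delta_t=\widetilde\Sigma_t\mu_t+PB_t\{m_{t+1}(\tilde\beta_{t+1}+\delta_{t+1})-m_{t+1}(\tilde\beta_{t+1})\}.$$

Replacing $\Sigma_t$ by $\widetilde\Sigma_t$ on the left, and $P$ by $\widetilde P$ in the last term, introduces an error of at most $6\epsilon r$. Comparison with (4), using (10), gives

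$$\|\bar\delta_t-\delta_t\|\le6M^2\epsilon r+C\|\bar\delta_{t+1}-\delta_{t+1}\|.$$

Consequently,

$$\max_t\|\bar\delta_t-\delta_t\|\le C^T\epsilon r\le C^T\frac{p\log n}{n},\qquad \max_t\|\bar\delta_t\|\le2r. \tag{11}$$

*Error from smoothing.* The density $q$ of $\zeta_a$ has a finite first moment. Hence $|f_\ell(y)-\max_ay_a|\le C_1\ell$ for a constant $C_1=C_1(K)$.

The Fourier transform of $q$ is supported in $[-1,1]$. Bernstein's inequality states that an integrable function with this spectrum satisfies $\|q^{(i)}\|_1\le\|q\|_1$ for every $i$. The first partial derivatives of the maximum are bounded by one almost everywhere. Placing one derivative on the maximum and the rest on the smoothing density gives

$$|\partial^\alpha f_\ell|\le\ell^{1-|\alpha|},\qquad|\alpha|\ge1. \tag{12}$$

Let $E_{t,j}=\|\psi_t^j-\bar\psi_t\|_{L^2(\widetilde P)}$. We have $\delta_t^j-\bar\delta_t=\widetilde PU_t(\psi_t^j-\bar\psi_t)$. So for $j\ge1$, (10) gives

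$$E_{t,j}\le C_1\ell_{t,j}+C_2E_{t+1,j},\qquad E_{T,j}=0,$$

where $C_2=C_2(K,M)\ge1$. Choose $D=2C_2$. Backward induction gives $E_{t,j}\le2C_1\ell_{t,j}$. For $j=0$, (10) and (11) give $E_{t,0}\le Cr\le C\ell_{t,0}$. It follows that

$$\|\psi_t^j-\psi_t^{j-1}\|_{L^2(\widetilde P)}\le C\ell_{t,j}\quad(j\ge1),\qquad \|\delta_1^J-\bar\delta_1\|\le C\ell_{1,J}\le\frac{C^T}{\sqrt n}. \tag{13}$$

The constant in the first inequality does not depend on $T$.

*The price of the recursion.* The residual in braces in (3) has fourth moment at most $C^T$. By Cauchy–Schwarz, the one-trajectory scheme for $\mu_t$ has a second moment matrix of spectral norm at most $C^T$. Its Frobenius norm is thus at most $C^T\sqrt p$, and the scheme has price $\tau_0=C^Tp^{1/4}$.

Let $\tau_{t,j}$ be the price of the scheme for $\delta_t^j$. We have $\tau_{t,0}=\tau_{T,j}=\tau_0$. For $t<T$ and $j\ge1$, put $\ell=\ell_{t,j}$ and $y^0=y_{t+1}(\tilde\beta_{t+1})$, and define

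$$G(W,y,y')=\begin{cases}f_\ell(y^0+y)-\max_ay^0_a,&j=1,\\ f_\ell(y^0+y)-f_{2\ell}(y^0+y'),&j\ge2.\end{cases}$$

Apply Lemma 3.4 with $b=(\delta_{t+1}^j,\delta_{t+1}^{j-1})$, with $U=U_t$, and with the $2K$ vectors $(B_{t+1}(a),0)$ and $(0,B_{t+1}(a))$. Then $\psi=\psi_t^j-\psi_t^{j-1}$. The derivative condition follows from (12), and the size condition from (13). Also $|G(W,0,0)|\le3C_1\ell$, and $\widetilde PU_tU_t^\top=\widetilde\Sigma_t^{-1}$ has norm at most $M^2$.

Lemmas 3.3 and 3.4 now give, for a constant $C_3=C_3(K,M)\ge1$,

$$\tau_{t,j}\le\tau_{t,j-1}+C_3(\tau_{t+1,j}+\tau_{t+1,j-1}).$$

Induction with Pascal's identity yields

$$\tau_{t,j}\le\tau_0(2C_3)^{T-t}\binom{T-t+j}{j}. \tag{14}$$

*Error of the preliminary estimator.* Imagine extending the second half of the sample to an infinite independent sequence. The Poisson sum in (7), divided by $\Lambda$, then has mean $c^\top\delta_1^J$ and variance at most $v/\Lambda=40\tau_{1,J}^2/n$. It deviates from its mean by more than $30\tau_{1,J}/\sqrt n$ with probability below $1/20$.

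The expected number of trajectories requested is at most $n/40$. So the available trajectories run out with probability at most $1/20$. Combining these facts with Lemma A.2, (11), (13) and (14), we obtain

$$\Pr(|\check\theta-\theta|\le\rho_n)\ge\frac34,\qquad \rho_n=C^T\left\{\binom{T-1+J}{J}\frac{p^{1/4}}{\sqrt n}+\frac{p\log n}{n}\right\}. \tag{15}$$

*Known design law.* Omit the initial sample size test and the estimation in Step 1. Take $\widetilde P$ to be the true design law, $\tilde\beta_t=0$, $r=R$ and $J=\lceil\log_2n\rceil$. Then $\bar\delta_t=\beta_t^*$, so there is no surrogate error, and again $\ell_{1,J}\le C^T/\sqrt n$. The remaining argument is unchanged. It gives (15) without the second term.

*Mean squared error.* In both cases we use the interval intersection device of Devroye et al. (2016). Enlarge $C$ so that $n\rho_n\ge R$.

For an integer $i$ with $1\le i\le n/16$, form $8i$ disjoint groups of size $\lfloor n/(8i)\rfloor$. Compute (7) independently in each group. Let $I_i$ be the closed interval of radius $16i\rho_n$ about the median of these estimates. Since $\rho_{\lfloor n/(8i)\rfloor}\le16i\rho_n$, Hoeffding's inequality gives $\Pr(\theta\notin I_i)\le e^{-i}$. For $i>n/16$, center $I_i$ at zero; it then contains $\theta$ with certainty.

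Let $\hat\imath$ be the least $i$ for which $\bigcap_{j\ge i}I_j$ is nonempty, and let $\hat\theta$ be the midpoint of that intersection. If $\theta\in I_j$ for every $j\ge i$, then $\hat\imath\le i$, and so $\hat\theta\in I_i$. Hence

$$\Pr(|\hat\theta-\theta|>32i\rho_n)\le\sum_{j\ge i}e^{-j}\le2e^{-i}.$$

Summing these tails bounds $\mathbb E(\hat\theta-\theta)^2$ by an absolute multiple of $\rho_n^2$. ∎

**Proof of Corollaries 3.6 and 4.1.** If $n\ge p^{3/2}$, then $p\log n/\sqrt n\le Cp^{1/4}\log p$. Since $\binom{T-1+J}{J}\ge J+1$, the second term of Theorem 3.5 is absorbed by the first. Theorem 3.2 supplies the lower bound in Corollary 3.6.

For every $x\in(0,1)$, the binomial theorem gives

$$\binom{T-1+J}{J}\le x^{-T}(1-x)^{-J}.$$

If $T=o(\log p)$, letting $p\to\infty$ and then $x\downarrow0$ shows that $C^T\binom{T-1+J}{J}=p^{o(1)}$. Otherwise, $(6/5)^T$ exceeds a fixed positive power of $p$ along a subsequence. This proves Corollary 3.6.

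Part 1 of Corollary 4.1 is Chebyshev's inequality. Part 2 follows from the preceding bounds and part 2 of Theorem 3.2. ∎
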